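\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{mydef}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\De}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title[Flows with finite spline energy]{Flows of densities with finite spline energy:\\ a superposition principle with critical exponent $2/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

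\begin{abstract}
We ask which flows of densities can be interpolated by measure-valued splines with bounded energy as the snapshots become dense. We prove that a positive definite field of density, momentum and stress on the torus, with H\"older exponent above $2/5$, is generated by particles of finite mean squared acceleration if and only if it obeys the macroscopic balance laws. At exponent $2/5$ this fails, even if only the density is to be matched. For accelerations in $L^p$, $1<p\le 2$, the critical exponent is $p/(2p+1)$. For a class of flows on $\R^d$ with exponent $\alpha\le2/5$, the worst-case growth of the spline energy through $N$ snapshots is $N^{2-5\alpha+o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $(\rho_t)_{t\in[0,1]}$ be a flow of probability densities, of which we observe finitely many snapshots. Chen, Conforti and Georgiou \cite{CCG}, and independently Benamou, Gallou\"et and Vialard \cite{BGV}, proposed to interpolate the snapshots by a random trajectory with the observed marginals and the least mean squared acceleration. For points in $\R^d$, the curves whose spline energy stays bounded under refinement form the space $H^2$, on which the theory of cubic splines is built. For measures, the corresponding class consists of the flows generated by particles with square-integrable acceleration. Our purpose is to recognize such flows from macroscopic quantities.

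With velocity in place of acceleration, the answer is the superposition principle \cite{Smirnov,AGS,Lisini}: it suffices that the continuity equation hold with a square-integrable velocity field, and no regularity is required. At second order the analogous theory is available in phase space. Brigati, Maas and Quattrocchi \cite{BMQ} prove the fluid dynamical formulation conjectured in \cite{CCG} and characterize solutions of Vlasov's equation by an absolute continuity property; see also \cite{FKS}. That characterization starts from the joint law of position and velocity, which in the spline problem is the unknown. Other notions of spline, built on transport maps or on the covariant acceleration, are studied in \cite{Chewi,JRE}.

In physical space the natural candidate for a criterion is the Euler system
\begin{equation}\label{eq:euler}
\partial_t\rho+\nabla\cdot j=0,\qquad \partial_t j+\nabla\cdot\Pi\in L^2,
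\end{equation}
where $j$ is the momentum and $\Pi$ the stress. If these fields have a full derivative in $L^2$, a local Maxwellian supplies the particles. We show that the regularity really needed is $2/5$ of a derivative, in every dimension. Above this threshold, \eqref{eq:euler} and a balance for the total stress are necessary and sufficient for a positive definite field to be generated by particles of finite energy. At the threshold, there are solutions of \eqref{eq:euler} with zero force whose density is not generated by any such particles. For accelerations in $L^p$ the threshold is $p/(2p+1)$, which tends to Onsager's exponent $1/3$ as $p\to1$. We also determine the growth exponent of the spline energy below the threshold.

The positive result is a converse to velocity averaging \cite{GLPS}. If $f$ solves Vlasov's equation with force $a$, and $f$ and $af$ are in $L^2$, then the velocity averages of $f$ are in $H^{1/4}$ \cite{DL}; on the sharpness of averaging estimates see \cite{DP}. Here the moments are prescribed and $f$ has to be constructed and to be nonnegative, which leads to a different exponent. We know of no earlier result of this kind.

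Several ingredients are borrowed. Regarding $(\rho,j,\Pi)$ as a positive symmetric space-time tensor follows Serre \cite{Serre}. The role of resonant velocities is familiar from averaging lemmas and from the plasma waves of \cite{BGK}. We use angular frequency decompositions as in \cite{SSS}, the splitting into large and small values of real interpolation, Moser's flow \cite{Moser}, and a variant of van der Corput's second derivative test \cite{GK}.

\subsubsection*{Organization of the paper}
Section \ref{sec:form} formulates the problem. Section \ref{sec:fluid} states the superposition principle and its sharpness. Section \ref{sec:splines} treats the energy of splines in $\R^d$. The proofs are collected in Section \ref{sec:proofs}.

\subsubsection*{Notation}
We write $\T^d=\R^d/\Z^d$, $\cD=[0,1]\times\T^d$ and $z=(t,x)$, and we give time the index $0$. H\"older classes $C^\alpha$, $0<\alpha<1$, refer to space and time jointly. The canonical process is $(X_t)$, and $y^{\otimes2}=y\otimes y$. Fourier modes are $e^{\ii\zeta\cdot z}$ with $\zeta=(\tau,\xi)$, and $\psi(D)$ is the multiplier with symbol $\psi(\zeta)$. Positive constants $C,c$ may change from line to line. Throughout,
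\[
q:=2p+1 .
\]

\section{Problem formulation}\label{sec:form}

\subsection{Plans and spline energies}
A \emph{plan} is a finite nonnegative measure $P$ on $C^1$ paths, indexed by $[0,1]$ with values in $\R^d$ or in a flat torus, under which $\dot X$ is absolutely continuous. Its \emph{flow} is $t\mapsto(X_t)_\#P$ and its \emph{action} is
\[
\cA_p(P):=\int\!\!\int_0^1|\ddot X_t|^p\De t\De P .
\]
We do not normalize the mass, so that plans can be added. For a curve $(\rho_t)$ in $\mathcal P_2(\R^d)$ and a finite set of times $\mathcal T\supset\{0,1\}$, the spline energy of \cite{CCG} is
\[
\cE(\rho;\mathcal T):=\min\{\cA_2(P):\ (X_t)_\#P=\rho_t\ \text{ for }t\in\mathcal T\}.
\]
We write $\cE_N(\rho)$ when $\mathcal T=\{0,1/N,\dots,1\}$. A standard compactness argument identifies the limit under refinement.

\begin{prop}\label{prop:limit}
If $(\rho_t)$ is narrowly continuous, then
\[
\sup_{\mathcal T}\cE(\rho;\mathcal T)=\lim_{k\to\infty}\cE_{2^k}(\rho)=\inf\{\cA_2(P):\ P\text{ has flow }\rho\}.
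\]
\end{prop}

\subsection{Moments and balance laws}
Consider a continuous field of symmetric $(1+d)\times(1+d)$ matrices on $\cD$,
\[
T=\begin{pmatrix}\rho&j^{\top}\\ j&\Pi\end{pmatrix}.
\]

\begin{mydef}
A plan $P$ \emph{realizes} $T$ if, for all $t\in[0,1]$ and all continuous $\phi$,
\[
\int\phi(X_t)\,(1,\dot X_t)^{\otimes2}\De P=\int\phi(x)\,T(t,x)\De x .
\]
\end{mydef}

In particular $P$ then has flow $\rho$, and $T$ is positive semidefinite. Positive definiteness means that there is no vacuum and that the local covariance of the velocity is nondegenerate.

\begin{prop}\label{prop:nec}
Let $1<p\le2$. If $T$ is realized by a plan with $\cA_p(P)<\infty$, then
\begin{subequations}\label{eq:bal}
\begin{align}
&\partial_t\rho+\nabla\cdot j=0,\label{eq:bala}\\
&\partial_tj+\nabla\cdot\Pi\in L^p(\cD),\label{eq:balb}\\
&\text{if }p=2,\quad t\mapsto\textstyle\int\Pi(t,x)\De x\ \text{ belongs to }H^1(0,1).\label{eq:balc}
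\end{align}
\end{subequations}
\end{prop}

The question is whether there is any other obstruction.

\section{A fluid dynamical characterization}\label{sec:fluid}

\subsection{The superposition principle}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $1<p\le2$. Let $T$ be positive definite and H\"older continuous on $\cD$, with any exponent. Assume that for some $s>p/q$ and all $y\in\R^{1+d}$,
\begin{equation}\label{eq:reg}
\|T(\cdot+y)-T\|_{L^{q}(\cD\cap(\cD-y))}\le C|y|^s .
\end{equation}
Then the following are equivalent:
\begin{enumerate}
\item[(i)] $T$ is realized by a plan with $\cA_p(P)<\infty$;
\item[(ii)] $T$ satisfies the balance laws \eqref{eq:bal}.
\end{enumerate}
In particular, the equivalence holds for positive definite $T\in C^\alpha$ with $\alpha>p/(2p+1)$.
\end{theorem}

For splines, where $p=2$, condition \eqref{eq:reg} asks for slightly more than $2/5$ of a derivative in $L^5$. As $p\to1$ it becomes $1/3$ of a derivative in $L^3$, which is the condition of \cite{CET} for conservation of energy in an ideal fluid.

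If only the density matters, we may replace $\Pi$ by $\Pi-\int\Pi\De x+\lambda I$ with $\lambda$ large. When $\rho>0$ this makes $T$ positive definite and enforces \eqref{eq:balc}, without affecting \eqref{eq:bala} or \eqref{eq:balb}. Taking $p=2$, or $p$ close to $1$, we obtain the next statement.

\begin{cor}\label{cor:density}
Let $(\rho,j,\Pi)\in C^\alpha(\cD)$ solve \eqref{eq:euler}, with $\rho>0$ and $\Pi$ symmetric. If $\alpha>2/5$, then $\rho$ is the flow of a plan with $\cA_2(P)<\infty$. If $\alpha>1/3$, it is the flow of a plan with $\cA_1(P)<\infty$.
\end{cor}

This applies, for instance, to every weak solution of the compressible Euler equations without vacuum whose density, velocity and pressure have that regularity.

\subsection{Sharpness}
Neither exponent in \eqref{eq:reg} can be improved, and neither can those of Corollary \ref{cor:density}.

\begin{theorem}\label{thm:sharp}
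Let $d\ge1$ and $1\le p\le2$.
\begin{enumerate}
\item[(i)] There is a field $T\in C^{p/q}(\cD)$, uniformly as close to the identity as we wish, such that
\[
\partial_t\rho+\nabla\cdot j=0,\qquad\partial_tj+\nabla\cdot\Pi=0,\qquad\textstyle\int T(t,x)\De x=I,
\]
and every plan with flow $\rho$ has $\cA_p(P)=\infty$.
\item[(ii)] If $p>1$, the same holds with the condition $T\in C^{p/q}$ replaced by the following: $T$ is H\"older continuous and, for each $1\le r<q$, satisfies \eqref{eq:reg} with $L^r$ in place of $L^q$ and some $s>p/q$.
\end{enumerate}
\end{theorem}

\subsection{Where the exponent comes from}
The following heuristic is not used in the proofs. Consider a ripple of amplitude $\epsilon$ and frequency $\lambda$. Producing it by shaking all the particles costs $(\lambda\epsilon)^p$. It is cheaper to use only a fraction $\epsilon$ of them, those whose velocity is within $\epsilon$ of the phase velocity. They stay in phase with the ripple for a time $1/(\lambda\epsilon)$, during which their velocity must change by $\epsilon$. The cost is then
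\[
\epsilon\,(\lambda\epsilon^2)^p=\lambda^p\epsilon^{2p+1}.
\]
Lemma \ref{lem:block} essentially achieves this cost for every ripple. Lemma \ref{lem:vdc} shows that it cannot be reduced for a ripple whose crests accelerate at a rate of order $\lambda\epsilon^2$.

\section{The energy of splines in $\R^d$}\label{sec:splines}

We return to the setting of \cite{CCG}, where only densities on $\R^d$ are given. H\"older continuity alone cannot be the right hypothesis: finite action forces $t\mapsto\int\phi\,\rho_t$ to have two derivatives for every test function $\phi$. We therefore ask, as in \eqref{eq:euler}, that time derivatives cost no more than space derivatives. We go up to order four because fast particles now have to be confined.

\begin{mydef}
Fix a smooth positive probability density $\bar\rho$ on $\R^d$ with finite second moment. The class $\cF^\alpha$ consists of the flows $\rho=\bar\rho+g$, positive on $[0,1]\times\R^d$, such that $g\in C_c^\alpha(\R^{1+d})$, $\int g(t,x)\De x=0$ for all $t$, and
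\begin{equation}\label{eq:class}
\partial_t^4g=\sum_{|k|\le4}\partial_x^kR_k\qquad\text{for some }R_k\in C^\alpha_c(\R^{1+d}).
\end{equation}
\end{mydef}

\begin{theorem}\label{thm:splines}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] If $\alpha>2/5$, then $\sup_{\mathcal T}\cE(\rho;\mathcal T)<\infty$ for every $\rho\in\cF^\alpha$.
\item[(ii)] If $\alpha\le2/5$, then $\cE_N(\rho)\le C_{\rho,\varepsilon}N^{2-5\alpha+\varepsilon}$ for every $\rho\in\cF^\alpha$ and $\varepsilon>0$.
\item[(iii)] If $\alpha\le2/5$, there is $\rho\in\cF^\alpha$ such that, along the powers of two, $\cE_N(\rho)\to\infty$ and eventually $\cE_N(\rho)\ge cN^{2-5\alpha}$.
\end{enumerate}
\end{theorem}

We leave open the treatment of vacuum, the borderline space $W^{2/5,5}$, and splines of higher order.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
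The sequence $\cE_{2^k}$ is nondecreasing, and every $\cE(\rho;\mathcal T)$ is at most the infimum on the right. Suppose that $\lim\cE_{2^k}$ is finite, and let $P_k$ be optimal plans. The quantity $|X_0|^2+|X_1|^2+\int|\ddot X|^2$ controls the squared $H^2$ norm and has bounded expectation, so $(P_k)$ is tight on $C^1$. A limit point has marginal $\rho_t$ at dyadic times, hence at all times. By lower semicontinuity its action is at most $\lim\cE_{2^k}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
For $\phi\in C_c^\infty((0,1)\times\T^d)$, integrate $\frac{\mathrm d}{\mathrm dt}[\phi(t,X_t)(1,\dot X_t)]$ with respect to $\mathrm dt\De P$. This gives \eqref{eq:bala} and
\[
|\langle\partial_tj+\nabla\cdot\Pi,\phi\rangle|=\Big|\iint\phi(t,X_t)\ddot X_t\De t\De P\Big|\le\cA_p(P)^{1/p}\|\rho\|_\infty^{1/p'}\|\phi\|_{p'},
\]
which is \eqref{eq:balb}. For $p=2$, the derivative of $\int\Pi\De x$ is $\int(\dot X_t\otimes\ddot X_t+\ddot X_t\otimes\dot X_t)\De P$. It lies in $L^2(0,1)$ by Cauchy--Schwarz, since $\int|\dot X_t|^2\De P$ is bounded.
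\end{proof}

We use the first-order superposition principle in the following form \cite[Theorem 8.2.1]{AGS}. Let $(f_t)$ be a narrowly continuous curve of probability measures on $\R^n$ solving $\partial_tf+\nabla\cdot(bf)=0$, with $\iint|b|^p\De f_t\De t<\infty$ for some $p>1$. Then $(f_t)$ is the flow of a measure concentrated on integral curves of $b$. The same holds on $\T^d\times\R^d$, by embedding the torus in $\R^{2d}$.

\begin{lemma}\label{lem:maxwell}
Let $p>1$ and let $T\in W^{1,p}(\cD)$ be continuous, positive definite, and satisfy \eqref{eq:bala}. Then $T$ is realized by a plan with $\cA_p(P)<\infty$.
\end{lemma}

\begin{proof}
Let $f(z,\cdot)$ be $\rho(z)$ times the Gaussian density with mean $j/\rho$ and covariance $\Pi/\rho-(j/\rho)^{\otimes2}$, so that $\int(1,v)^{\otimes2}f\De v=T$. The values of $T$ lie in a compact set of positive definite matrices. By the chain rule, $(\partial_t+v\cdot\nabla_x)f=\pi f$, where $\pi(z,\cdot)$ is a polynomial of degree at most three with coefficients bounded by $C|\nabla_zT(z)|$. By \eqref{eq:bala}, $\int\pi f\De v=0$.

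The operator $\phi\mapsto f^{-1}\nabla_v\cdot(f\nabla_v\phi)$ is diagonalized by Hermite polynomials. It is invertible on the polynomials of degree at most three with zero mean, and its inverse depends continuously on $T$. Let $\phi$ be the preimage of $\pi$ and put $a=-\nabla_v\phi$. Then
\[
\partial_tf+v\cdot\nabla_xf+\nabla_v\cdot(af)=0,\qquad|a|\le C|\nabla_zT|(1+|v|^2).
\]
The superposition principle with $b=(v,a)$ gives a plan that realizes $T$ and has action $\iint|a|^pf<\infty$.
\end{proof}

\subsection{Realizing one frequency block}
Let $\M=(\R/\ell_0\Z)\times(\R/\ell_1\Z)^d$ be a fixed space-time torus with $\ell_0\ge1$. Norms $\|\cdot\|_r$ and integrals over $\M$ refer to the normalized measure. Fix $\mu,\nu>0$ and $e\in\R^{d-1}$ with $|e|\le2$. Write $\xi=(\xi_1,\xi')$ and set
\[
V=\frac\nu\mu,\qquad\tilde\xi=\frac\xi\mu,\qquad\tilde\tau=\frac\tau\nu+e\cdot\tilde\xi',\qquad\sigma(\zeta)=-\frac{\tilde\tau}{\tilde\xi_1}.
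\]
We shall use particles with space-time velocity $\bv(u)=(1,Vu,Ve)$, $u\in\R$. Since
\begin{equation}\label{eq:res}
\bv(u)\cdot\zeta=\nu\,\tilde\xi_1\,(u-\sigma(\zeta)),
\end{equation}
those with $u=\sigma(\zeta)$ are resonant with the mode $\zeta$. Put $\kappa=8\sqrt d$.

\begin{lemma}\label{lem:block}
Let $1<p\le2$ and $0<\delta<1$. There are $\epsilon_0\in(0,1)$ and $C$, depending only on $p,\delta,\M$, with the following property. Let $m>0$ and let $g$ be a real function on $\M$ with $\|g\|_\infty\le\epsilon_0m$ and spectrum in
\[
\{|\xi_1|\ge\mu/\kappa,\ |\xi|\le\kappa\mu,\ |\tau|\le\kappa\nu\}.
\]
Then there is a plan $P$, with speeds at most $CV$, that realizes
\[
mB+\bv(\sigma(D))^{\otimes2}g
\]
for a constant matrix $B$ with $B_{00}=1$ and $|B|\le C(1+V^2)$, and that satisfies
\begin{equation}\label{eq:cost}
\cA_p(P)\le Cm\,(V\nu)^p\,(\|g\|_q/m)^{q-\delta}.
\end{equation}
In particular $P$ has flow $m+g$.
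\end{lemma}

\begin{proof}
By homogeneity we take $m=1$. We may assume that $\eta:=\|g\|_q>0$; note that $\eta\le\epsilon_0<1$. Let $J=\lceil6/\delta\rceil$ and
\[
w_n=\eta^{2n/J},\qquad0\le n\le J.
\]
These are the widths of the velocity windows that we shall use.

\emph{Step 1: analysis and synthesis.} Let
\[
K_n=\{|\tilde\xi_1|\ge2^{-n}/\kappa,\ |\tilde\xi|\le2^n\kappa,\ |\tilde\tau|\le3\cdot2^n\kappa\}.
\]
The spectrum of $g$ lies in $K_0$. Fix smooth even functions $\beta_n(\tilde\tau,\tilde\xi)\in[0,1]$, equal to $1$ on $K_n$ and supported in $K_{n+1}$. Put $U=2+\sup_{K_{J+2}}|\sigma|$.

Fix a real $\psi\in C_c^\infty(-1,1)$. For $n\le J+1$, $0<w\le1$ and $u\in\R$, the multipliers
\begin{equation}\label{eq:mult}
\beta_n(D)\,\psi\Big(\frac{u-\sigma(D)}w\Big)
\end{equation}
vanish for $|u|\ge U-1$. They preserve real functions, since their symbols are real and even. They are also uniformly bounded on $L^r(\M)$, $1\le r\le\infty$. Indeed, in the variables $y=(\tilde\tau+u\tilde\xi_1)/w$ and $\tilde\xi$, the symbol is $\beta_n(wy-u\tilde\xi_1,\tilde\xi)\,\psi(y/\tilde\xi_1)$. It stays in a bounded subset of $C_c^\infty(\R^{1+d})$, and the $L^1$ norm of a kernel is invariant under linear changes of the frequency variable.

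Choose a real $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$ and $\int y\chi=\int y^2\chi=0$. Let $\tilde\chi=\chi/\int\chi^2$. For $g$ with spectrum in $K_{J+1}$ and $k=k(z,u)$, define
\[
(A_w^\psi g)(\cdot,u)=\psi\Big(\frac{u-\sigma(D)}w\Big)g,\qquad
S_nk=\int\beta_n(D)\,\tilde\chi\Big(\frac{u-\sigma(D)}{w_n}\Big)k(\cdot,u)\,\frac{\mathrm du}{w_n}.
\]
Then $S_nk$ has spectrum in $K_{n+1}$, and $S_nA^\chi_{w_n}g=g$ if $g$ has spectrum in $K_n$. Let $\|\cdot\|_{r,w}$ be the norm of $L^r(\M\times\R,\mathrm dz\De u/w)$. We claim that
\begin{equation}\label{eq:AS}
\|A_w^\psi S_nk\|_{r,w}\le C\|k\|_{r,w_n}\qquad\text{if }\ \begin{cases}w=w_n,\ 1\le r\le\infty,\ \text{ or}\\ w\le w_n,\ 2\le r\le\infty.\end{cases}
\end{equation}
Indeed, $(A^\psi_wS_nk)(\cdot,u')=\int M_{u',u}\,k(\cdot,u)\De u/w_n$, where $M_{u',u}$ is a product of two multipliers \eqref{eq:mult} and vanishes for $|u-u'|>2w_n$. This proves the case $r=\infty$ and, by Young's inequality in $u$, the case $w=w_n$. By Plancherel's theorem $\|A_w^\psi g\|_{2,w}=\|\psi\|_2\|g\|_2$, and by Cauchy--Schwarz in $u$, mode by mode, $\|S_nk\|_2\le\|\tilde\chi\|_2\|k\|_{2,w_n}$. This proves the case $r=2$. The Riesz--Thorin theorem gives $2<r<\infty$.

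\emph{Step 2: removing the large coefficients.} Let $g_0=g$. For $n=0,\dots,J$ define
\[
k_n=A^\chi_{w_n}g_n,\qquad
k_n^\sharp=\begin{cases}k_n\one_{\{|k_n|>\epsilon_0w_{n+1}\}},&n<J,\\ k_J,&n=J,\end{cases}\qquad
g_{n+1}=S_n(k_n-k_n^\sharp).
\]
Since $g_n$ has spectrum in $K_n$, we have $g_n=S_nk_n^\sharp+g_{n+1}$. As $g_{J+1}=0$,
\begin{equation}\label{eq:sum}
g=\sum_{n=0}^JS_nk_n^\sharp .
\end{equation}
Moreover, with $C$ independent of $\epsilon_0$,
\begin{equation}\label{eq:kn}
\|k_n\|_\infty\le C\epsilon_0w_n,\qquad\|k_n\|_{q,w_n}\le C\eta .
\end{equation}
For $n=0$ this follows from the bounds on \eqref{eq:mult}. It passes from $n$ to $n+1\le J$ by \eqref{eq:AS}, because $|k_n-k_n^\sharp|\le\min(|k_n|,\epsilon_0w_{n+1})$. The number of steps depends only on $\delta$.

\emph{Step 3: a positive kinetic solution.} Since $\int y\chi=0$, there is $\chi_1\in C_c^\infty(-1,1)$ with $\chi_1'(y)=-y\chi(y)$. Put
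\[
h=\sum_{n=0}^J\frac1{w_n}A^\chi_{w_n}S_nk^\sharp_n,\qquad G=\sum_{n=0}^JG_n,\qquad G_n=\nu w_n\,\mu^{-1}\partial_{x_1}A^{\chi_1}_{w_n}S_nk_n^\sharp .
\]
These functions are real, smooth, and vanish for $|u|\ge U-1$. By \eqref{eq:res}, mode by mode,
\[
\bv(u)\cdot\nabla_zh+\partial_uG=0 .
\]
The entries of $\bv(u)^{\otimes2}$ are polynomials of degree at most two in $u$. Hence the moment conditions on $\chi$ and \eqref{eq:sum} give
\[
\int\bv(u)^{\otimes2}h\De u=\bv(\sigma(D))^{\otimes2}g .
\]
By \eqref{eq:AS} and \eqref{eq:kn}, $|h|\le C\epsilon_0$. We now fix $\epsilon_0$ so that $|h|\le1/(4U)$.

On $|u|\le U$, the function $f=1/(2U)+h$ is at least $1/(4U)$. It solves the continuity equation of the smooth system
\[
\dot x=V(u,e),\qquad\dot u=G/f,
\]
which preserves the strip $|u|\le U$. Let $P$ be the law of the position, for initial data distributed as $f(0,\cdot,\cdot)$. It realizes the required tensor with $B=\frac1{2U}\int_{-U}^U\bv(u)^{\otimes2}\De u$, and
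\[
\cA_p(P)\le CV^p\iint|G|^p\De z\De u .
\]

\emph{Step 4: the action.} By Bernstein's inequality and \eqref{eq:AS} with $r=p$,
\[
\iint|G_n|^p\De z\De u\le C(\nu w_n)^p\iint|k_n^\sharp|^p\De z\De u .
\]
For $n<J$ we have $|k_n^\sharp|^p\le(\epsilon_0w_{n+1})^{p-q}|k_n|^q$, and $q-p=p+1$. By \eqref{eq:kn}, the right side is therefore at most
\[
C\nu^p(w_n/w_{n+1})^{p+1}\eta^q\le C\nu^p\eta^{q-6/J}\le C\nu^p\eta^{q-\delta}.
\]
For $n=J$, the uniform bound in \eqref{eq:kn} shows that it is at most $C\nu^pw_J^{2p}=C\nu^p\eta^{4p}\le C\nu^p\eta^q$. This proves \eqref{eq:cost}.
\end{proof}

We shall apply the lemma to the following blocks. Take $\varphi\in C_c^\infty(1/2,2)$ with $\sum_{\nu\in2^\Z}\varphi(r/\nu)=1$ for $r>0$. Take a smooth, even, $0$-homogeneous partition of unity $\Theta_1,\dots,\Theta_d$ on $\R^d\setminus\{0\}$, with $|\xi_i|\ge|\xi|/(2\sqrt d)$ on the support of $\Theta_i$. For $\nu,\mu\in2^\Z$, let $\Delta_\nu$ and $\Delta_{\nu\mu i}$ have the symbols
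\[
\varphi(|\zeta|/\nu)\qquad\text{and}\qquad\varphi(|\zeta|/\nu)\,\varphi(|\xi|/\mu)\,\Theta_i(\xi).
\]
They are uniformly bounded on every $L^r(\M)$, and $\sum_{\mu,i}\Delta_{\nu\mu i}g$ equals $\Delta_\nu g$ minus its spatial mean. After exchanging the coordinates $1$ and $i$, each block satisfies the spectral condition of Lemma \ref{lem:block}.

For a nonzero block, $\mu\ge c$ and $V=\nu/\mu\ge1/4$. Thus there are at most $C\log(2+\nu)$ blocks for each $\nu$. If $V\ge8$, then $\nu/4\le|\tau|\le2\nu$ on the block. Writing $\xi_k/\tau=V^{-1}(\xi_k/\mu)(\nu/\tau)$, we get
\begin{equation}\label{eq:fast}
\|(\xi_k/\tau)(D)g\|_r\le CV^{-1}\|g\|_r,\qquad1\le r\le\infty,
\end{equation}
for every $g$ with spectrum in such a block.

\subsection{The superposition principle}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:nec} it remains to prove (ii)$\Rightarrow$(i). Let $\gamma\in(0,1)$ be a H\"older exponent of $T$. Integrating \eqref{eq:reg} in $y$ and lowering $s$, we may assume that $T\in W^{s,q}(\cD)$ with $p/q<s<1$. Fix $\delta\in(0,\min(\gamma,s))$ such that
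\begin{equation}\label{eq:delta}
(s-\delta)(q-\delta)>p .
\end{equation}

\emph{Step 1: extension in time.} Choose $\lambda_1,\lambda_2,\lambda_3$ with $\sum_k\lambda_k(-1/k)^l=1$ for $l=0,1,2$. For $k=1,2,3$, let $\phi_k(t)$ equal $-t/k$ on $[-1,0]$, $t$ on $[0,1]$, and $1-(t-1)/k$ on $[1,2]$. Extend each entry $T_{ab}$ to $t\in[-1,2]$ by
\[
\sum_{k=1}^3\lambda_k(-1/k)^l\,T_{ab}(\phi_k(t),x),
\]
where $l=0,1,2$ for the entries of $\rho,j,\Pi$ respectively.

Each $\phi_k$ is $1$-Lipschitz and sends Lebesgue measure to a measure with bounded density. So the extension belongs to $C^\gamma\cap W^{s,q}$, as one sees from the double integral defining the latter norm. The conditions \eqref{eq:bal} hold on each of the three time intervals. They hold across $t=0,1$ because the extension is continuous.

Multiply by a smooth function of $t$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. We obtain a field on $\M=(\R/4\Z)\times\T^d$, still denoted by $T$. It lies in $C^\gamma\cap W^{s,q}$, and its row-wise space-time divergence lies in $L^p$. If $p=2$, then $\int\Pi\De x\in H^1$.

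\emph{Step 2: the divergence-free part.} For $\zeta\ne0$ put $n=\zeta/|\zeta|$ and $Q=I-n^{\otimes2}$. Define $Z$ by $\hat Z(\zeta)=Q\hat T(\zeta)Q$ and $\hat Z(0)=0$. Then $Z$ is real and symmetric, $\hat Z\zeta=0$, and
\[
\hat T-\hat Z=n\otimes\hat Tn+\hat Tn\otimes n-(n\cdot\hat Tn)\,n^{\otimes2}.
\]
The right side is a smooth symbol, homogeneous of degree $-1$, applied to $\hat T\zeta$. Mikhlin's multiplier theorem gives
\begin{equation}\label{eq:TZ}
T-Z\in W^{1,p}(\M).
\end{equation}
The regularity of $T$ gives
\begin{equation}\label{eq:LP}
\|\Delta_\nu Z\|_\infty\le C\nu^{-\gamma},\qquad\|\Delta_\nu Z\|_q\le C\nu^{-s}.
\end{equation}
We shall realize the part of $Z$ with $\nu\ge\nu_0$, for a large $\nu_0$.

\emph{Step 3: nonzero spatial frequencies.} Let $Y=\Delta_{\nu\mu i}Z$ with $\nu\ge\nu_0$, and say $i=1$. For $r\in\{q,\infty\}$ and $l\ge1$,
\[
\|Y_{0l}\|_r\le CV^{-1}\|Y\|_r,\qquad\|Y_{00}\|_r\le CV^{-2}\|Y\|_r .
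\]
For $V\ge8$ this follows from $\hat Y\zeta=0$ and \eqref{eq:fast}; for $V<8$ it is trivial.

Let $Y'$ be $Y$ with the row and column of index $1$ deleted, and let $E=\diag(1,V^{-1}I_{d-1})$. Then $\|EY'E\|_r\le CV^{-2}\|Y\|_r$. Let $\mathcal V\subset\R^{d-1}$ be the set of points with nonnegative integer coordinates of sum at most two. It is unisolvent for quadratic polynomials, so the matrices $(1,e)^{\otimes2}$, $e\in\mathcal V$, form a basis of the symmetric $d\times d$ matrices. Expanding $EY'E$ in this basis gives
\[
Y'=\sum_{e\in\mathcal V}g_e\,(1,Ve)^{\otimes2},\qquad\|g_e\|_r\le CV^{-2}\|Y\|_r ,
\]
where the $g_e$ are real and have spectrum in the block. Writing $\bv_e,\sigma_e$ for the objects associated with $e$, we conclude that
\begin{equation}\label{eq:Y}
Y=\sum_{e\in\mathcal V}\bv_e(\sigma_e(D))^{\otimes2}g_e .
\end{equation}
Indeed, the Fourier coefficients of both sides are symmetric, annihilate $\zeta$ by \eqref{eq:res}, and agree outside the row and column of index $1$. Since $\xi_1\ne0$, they are equal.

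Take $m=\nu^{-\delta}V^{-2}$. By \eqref{eq:LP}, $\|g_e\|_q/m\le C\nu^{\delta-s}$, and $\|g_e\|_\infty/m\le C\nu^{\delta-\gamma}\le\epsilon_0$ if $\nu_0$ is large. Apply Lemma \ref{lem:block} to each $g_e$ and add the plans. By \eqref{eq:Y}, the sum realizes $Y$ plus a constant matrix of norm at most $C\nu^{-\delta}$. Since $p\le2$ and $V\ge1/4$, its action is at most
\[
CV^{p-2}\nu^{p-(s-\delta)(q-\delta)}\le C\nu^{p-(s-\delta)(q-\delta)} .
\]
By \eqref{eq:delta} the actions are summable over all blocks, and so are the constant matrices.

\emph{Step 4: the spatial mean.} The spatial mean of $\Delta_\nu Z$ is $\bar Z_\nu=\diag(0,\bar\Pi_\nu(t))$, where $\bar\Pi_\nu=\Delta_\nu\int\Pi\De x$. If $p=2$, then $\sum_{\nu\ge\nu_0}\bar Z_\nu\in H^1$ by \eqref{eq:balc}, and we leave this term in the remainder.

If $p<2$, let $\Sigma(t)=\nu^{-\delta}I+\bar\Pi_\nu(t)$, which is smooth and positive definite when $\nu_0$ is large. Let $X_0$ be uniform on $\T^d$, let $\Xi$ be an independent standard Gaussian vector, and set $\dot X_t=m^{-1/2}\Sigma(t)^{1/2}\Xi$ with $m>0$. Then $X_t$ is uniform and independent of $\Xi$. Thus $m$ times the law of $X$ realizes $\diag(m,\nu^{-\delta}I)+\bar Z_\nu$, with action at most $C_\nu m^{1-p/2}$. We choose $m$ so small that both $m$ and the action are at most $\nu^{-\delta}$.

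\emph{Step 5: the remainder.} The sum of all the plans of Steps 3 and 4 has finite mass and finite action. It realizes
\[
T^{\rm hi}=B_*+\sum_{\nu\ge\nu_0}\Delta_\nu Z-\one_{\{p=2\}}\sum_{\nu\ge\nu_0}\bar Z_\nu ,
\]
where $B_*$ is constant and all series converge absolutely and uniformly. Moreover, $\|T^{\rm hi}\|_\infty\to0$ as $\nu_0\to\infty$. So for $\nu_0$ large, $T-T^{\rm hi}$ is continuous and positive definite on $\cD$. It belongs to $W^{1,p}$ by \eqref{eq:TZ} and Step 4, since $\sum_{\nu<\nu_0}\Delta_\nu Z$ is smooth. It satisfies \eqref{eq:bala} because $T$ and $T^{\rm hi}$ do. Lemma \ref{lem:maxwell} realizes it with finite action, and adding this last plan completes the proof.
\end{proof}

\subsection{Accelerating ripples}
We need a second derivative test that tolerates exceptional indices.

\begin{lemma}\label{lem:vdc}
Let $\theta_0,\dots,\theta_L$ be real numbers with
\[
\theta_{l+1}-2\theta_l+\theta_{l-1}=(1-r_l)/L,\qquad1\le l<L .
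\]
Put $\mathcal R=\sum_l|r_l|\one_{\{|r_l|>1/2\}}$. Then, with an absolute constant $C$,
\[
\Big|\sum_{l=0}^{k-1}e^{\ii\theta_l}\Big|\le C(\sqrt L+\mathcal R),\qquad1\le k\le L .
\]
\end{lemma}

\begin{proof}
Let $u_l=\theta_{l+1}-\theta_l$ and
\[
H(u)=\frac1{L^{-1}+|1-e^{\ii u}|^2},\qquad W(u)=(1-e^{-\ii u})H(u).
\]
Direct computation gives
\[
H\le L,\quad|H'|\le\sqrt L\,H,\quad|W|\le\tfrac12\sqrt L,\quad|W'|\le3H,\quad\int_0^{2\pi}H\le C\sqrt L .
\]
Since $1=H/L+(1-e^{\ii u})W$, we have
\[
e^{\ii\theta_l}=L^{-1}H(u_l)e^{\ii\theta_l}+W(u_l)(e^{\ii\theta_l}-e^{\ii\theta_{l+1}}).
\]
Put $\Omega_l=\int_{u_{l-1}}^{u_l}H$. Summation by parts bounds the sum in the statement by
\[
1+\sqrt L+\sum_{l=1}^{L-1}\big(L^{-1}H(u_l)+3|\Omega_l|\big).
\]

If $|r_l|\le1/2$, then $u_l-u_{l-1}\in[\frac1{2L},\frac3{2L}]$. In this case $\Omega_l>0$, and the bound on $H'$ gives $L^{-1}H(u_l)\le C\Omega_l$. If $|r_l|>1/2$, then $L^{-1}H(u_l)\le2|r_l|$ and $|\Omega_l|\le|1-r_l|\le3|r_l|$. The last sum is therefore at most
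\[
C\Big|\sum_{l=1}^{L-1}\Omega_l\Big|+C\mathcal R=C\Big|\int_{u_0}^{u_{L-1}}H\Big|+C\mathcal R .
\]
Finally $|u_{L-1}-u_0|\le3/2+3\mathcal R/L$, so by periodicity the integral is at most $C\sqrt L(1+\mathcal R/L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We give the construction for any $0<\alpha\le p/q$, since it is also needed for Theorem \ref{thm:splines}. Note that $\alpha<1/2$.

\emph{Step 1: the field.} Let $K$ be a large absolute constant, fixed below. For each power of two $N\ge N_0$, let $L=L_N$ be the power of two in $[KN^{2\alpha},2KN^{2\alpha})$. We take $N_0$ so large that $4\le L\le N$. Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Define the train of pulses
\[
b_N(t)=\sum_{n\in\Z}\psi\Big(\frac{Nt-nL}L\Big)\exp\Big(-\ii\,\frac{(Nt-nL)^2}{2L}\Big).
\]
Its derivatives satisfy $|b_N^{(k)}|\le C_kN^k$. For $k\ge0$ let
\[
g^{[k]}(t,x)=\sum_{N\ge N_0}N^{-\alpha}\operatorname{Re}\Big((2\pi\ii N)^{-k}\,b_N^{(k)}(t)\,e^{2\pi\ii Nx_1}\Big),
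\]
the sum being over powers of two. The $N$th term is $O(N^{-\alpha})$ and its gradient is $O(N^{1-\alpha})$. Hence $g^{[k]}\in C^\alpha$ and $\|g^{[k]}\|_\infty\le C_kN_0^{-\alpha}$. Each $g^{[k]}$ has zero spatial mean, and $\partial_tg^{[k]}=\partial_{x_1}g^{[k+1]}$. With $e_1$ the first coordinate vector, the field
\[
\rho=1+g^{[0]},\qquad j=-g^{[1]}e_1,\qquad\Pi=I+g^{[2]}e_1^{\otimes2}
\]
satisfies the three identities in (i). It is close to the identity when $N_0$ is large.

\emph{Step 2: an inequality for each path.} Let $X^1$ be the first coordinate of a path, lifted to $\R$, and set
\[
\Phi_N(X)=\frac1N\sum_{k=0}^{N-1}b_N(k/N)\,e^{2\pi\ii NX^1_{k/N}},\qquad\Lambda_N=\frac N{2\pi L}.
\]
The $n$th pulse, $0\le n<N/L$, contributes $\frac1N\sum_{l=0}^{L-1}\psi(l/L)e^{-\ii\theta_l}$, where
\[
\theta_l=\frac{l^2}{2L}-2\pi NX^1_{(nL+l)/N}.
\]
These phases satisfy the hypothesis of Lemma \ref{lem:vdc} with $r_l=a_{nL+l}/\Lambda_N$, where
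\[
a_k=\int_0^1\ddot X^1_t\;N(1-|Nt-k|)_+\De t,\qquad0<k<N .
\]
We have $|r|\one_{\{|r|>1/2\}}\le2(|r|-1/4)_+$, and Jensen's inequality gives
\[
\frac1N\sum_{k=1}^{N-1}\Big(\frac{|a_k|}{\Lambda_N}-\frac14\Big)_+\le\int_0^1\Big(\frac{|\ddot X_t|}{\Lambda_N}-\frac14\Big)_+\De t .
\]
Also $(y-1/4)_+\le4y^p\one_{\{y>1/4\}}$ for $y\ge0$. We apply Lemma \ref{lem:vdc} to each pulse, removing the weight $\psi$ by Abel summation. With an absolute constant $C_0$, we obtain
\begin{equation}\label{eq:path}
|\Phi_N(X)|\le C_0L^{-1/2}+C_0\Lambda_N^{-p}\int_0^1|\ddot X_t|^p\one_{\{|\ddot X_t|>\Lambda_N/4\}}\De t .
\end{equation}
We fix $K=(16C_0)^2$, so that $C_0L^{-1/2}\le N^{-\alpha}/16$.

\emph{Step 3: averaging.} Let $P$ have marginal $\rho_{k/N}$ at each time $k/N$. By orthogonality in $x_1$,
\begin{equation}\label{eq:mean}
\int\Phi_N\De P=\frac{N^{-\alpha}}{2N}\sum_{k=0}^{N-1}|b_N(k/N)|^2\ge\frac{N^{-\alpha}}4 .
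\end{equation}
Together with \eqref{eq:path}, this gives
\begin{equation}\label{eq:lower}
\iint|\ddot X_t|^p\one_{\{|\ddot X_t|>\Lambda_N/4\}}\De t\De P\ge cN^{-\alpha}\Lambda_N^p\ge cN^{p-q\alpha}\ge c .
\end{equation}
A plan with flow $\rho$ satisfies \eqref{eq:lower} for every power of two $N\ge N_0$. If its action were finite, the left side would tend to zero by dominated convergence, because $\Lambda_N\to\infty$. The choice $\alpha=p/q$ proves (i).

For (ii), take $\alpha=(p-1)/(2p-1)$ and keep only the pulse $n=0$ in each $b_N$. The lower bound in \eqref{eq:mean} and the first term in \eqref{eq:path} are both multiplied by $L/N$. The left side of \eqref{eq:lower} is then at least $cN^{2\alpha-1}N^{p-q\alpha}=c$, and we conclude as before. The $N$th term of $g^{[k]}$ now has $L^r$ norm $O(N^{-s})$, and its gradient has $L^r$ norm $O(N^{1-s})$, where
\[
s=\alpha+(1-2\alpha)/r<1 .
\]
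Hence \eqref{eq:reg} holds in $L^r$ with this $s$. It equals $p/q$ for $r=q$ and is larger for $r<q$.
\end{proof}

\subsection{Splines in $\R^d$}

\begin{proof}[Proof of Theorem \ref{thm:splines}]
Here $p=2$ and $q=5$. We first prove (i) and (ii). Take $0<\delta<\alpha'<\alpha$ and put $\vartheta=(\alpha'-\delta)(5-\delta)$. Then $\vartheta<5\alpha$, and $\vartheta$ can be made arbitrarily close to $5\alpha$. In case (i) we arrange that $\vartheta>2$.

Choose an integer $\ell$ such that $g$ and the $R_k$ are supported in $(-\ell,\ell)^{1+d}$. Given $\epsilon\in(0,1)$, write $g=g^{\rm sm}+g'$, where $g^{\rm sm}$ is a space-time mollification of $g$ at a sufficiently small scale. Then $g'$ has zero spatial mean and satisfies \eqref{eq:class} with functions $R'_k$. The functions $g',R'_k$ are supported in the same cube and have $C^{\alpha'}$ norm at most $\epsilon$. We regard them as functions on $\M=(\R/8\ell\Z)^{1+d}$.

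\emph{Step 1: a plan on the torus.} We have $g'=\sum\Delta_{\nu\mu i}g'$ and
\[
\|\Delta_{\nu\mu i}g'\|_\infty\le C\epsilon\,\nu^{-\alpha'}V^{-4}.
\]
For $V<8$ this is the H\"older bound. For $V\ge8$ it follows from $\hat g'=\sum_k(\ii\xi)^k\tau^{-4}\hat R'_k$, as in \eqref{eq:fast}, since $\mu\ge c$.

Assign to the block the value $m=\sqrt\epsilon\,\nu^{-\delta}V^{-4}$. The supremum of the block is at most $C\sqrt\epsilon\,\nu^{\delta-\alpha'}m$, so Lemma \ref{lem:block} applies, with $e=0$, when $\epsilon$ is small. It gives a plan with flow $m+\Delta_{\nu\mu i}g'$, speeds at most $CV$, and action at most
\[
CmV^2\nu^{2-\vartheta}\le C\nu^{2-\vartheta}.
\]
Summing over the blocks, we have $\bar m:=\sum m\le C\sqrt\epsilon$ and $\sum mV^4<\infty$. In case (i), the sum $P'$ of these plans has flow $\bar m+g'$ and finite action, and
\begin{equation}\label{eq:fourth}
\iint|\dot X_t|^4\De t\De P'\le C .
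\end{equation}

In case (ii), fix $N$ and keep the plans with $\nu\le N$. For $\nu>N$, replace the block $g_*=\Delta_{\nu\mu i}g'$ by
\[
\sum_{n\in\Z}\Big(\frac{\sin\pi(Nt-n)}{\pi(Nt-n)}\Big)^2g_*(n/N,x).
\]
This is a function on $\M$ that agrees with $g_*$ at the times $n/N$. The weights are nonnegative and sum to one, so its supremum is at most that of $g_*$. Its spatial frequencies are among those of $g_*$, and its time frequencies satisfy $|\tau|\le2\pi N$.

Apply Lemma \ref{lem:block} to this function, with the same $m$ and $\mu$ and with $N$ in place of $\nu$. The speeds are at most $CN/\mu\le CV$, and the action is at most
\[
Cm(N^2/\mu)^2\nu^{-\vartheta}\le CN^4\nu^{-2-\vartheta}.
\]
Now the sum $P'$ has marginals $\bar m+g'$ at the times $n/N$ and satisfies \eqref{eq:fourth} uniformly in $N$. Since $\vartheta<2$,
\[
\cA_2(P')\le CN^{2-\vartheta}\log(2+N).
\]

\emph{Step 2: folding the torus into $\R^d$.} Choose smooth real functions $\Psi,\psi$ on $\R/8\ell\Z$ such that $\Psi(x)=x$ on $[-2\ell,2\ell]$, $\psi=0$ on $[-\ell,\ell]$, and $\psi=1$ outside $(-2\ell,2\ell)$. Let $y$ be uniform on $[0,y_0]$, where $y_0>0$ and $y_0\|\psi'\|_\infty\le1/2$. The random map $\Psi+y\psi$ fixes $[-\ell,\ell]$ pointwise. Its derivative is at least $1/2$ on $[-2\ell,2\ell]$, and the image of any other point is uniform on an interval of length $y_0$. Hence, on average, it sends Lebesgue measure to a bounded density with compact support.

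Apply independent copies of this map to the $d$ coordinates of the paths of $P'$. The marginal $\bar m+g'_t$ becomes $\bar mb+g'_t$, where $b$ is a bounded, compactly supported function on $\R^d$ that does not depend on $t$, $\epsilon$ or $N$. The new acceleration is at most $C(|\ddot X|+|\dot X|^2)$. By \eqref{eq:fourth}, the new action is at most $C\cA_2(P')+C$.

Fix $\tilde b\in C_c^\infty(\R^d)$ with $\tilde b\ge b$, and add particles at rest with density $\bar m(\tilde b-b)$. The flow that remains to be produced is
\[
\rho^0=\rho-g'-\bar m\tilde b=\bar\rho-\bar m\tilde b+g^{\rm sm}.
\]
It is smooth, and it is positive on $[0,1]\times\R^d$ once $\epsilon$ is fixed small enough. The function $\partial_t\rho^0$ is smooth, compactly supported, and has zero spatial mean. So it equals $-\nabla\cdot j^0$ for a smooth, compactly supported $j^0$. The integral curves of $j^0/\rho^0$ carry $\rho^0$ and have bounded acceleration. Adding them proves (i) and (ii).

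\emph{Step 3: the lower bound.} Take $g^{[0]}$ from Step 1 of the proof of Theorem \ref{thm:sharp}, with $p=2$ and the given $\alpha$. Choose $\eta_0\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$, and $\eta_1\in C_c^\infty(\R^d)$ with $\sum_{k\in\Z^d}\eta_1(\cdot+k)=1$. Set
\[
g=\eta_0(t)\,\eta_1(x)\,g^{[0]},\qquad\rho=\bar\rho+g .
\]
Then $g$ has zero spatial mean, and $\rho>0$ when $N_0$ is large. The identities $\partial_t^kg^{[0]}=\partial_{x_1}^kg^{[k]}$ and Leibniz's rule give \eqref{eq:class}. Thus $\rho\in\cF^\alpha$.

Let $P$ have marginal $\rho_{k/N}$ at each time $k/N$. Since $\eta_1$ periodizes to $1$, the contribution of $g$ to $\int\Phi_N\De P$ is the one computed in \eqref{eq:mean}. The contribution of $\bar\rho$ is at most $N^{-\alpha}/16$ in modulus, by \eqref{eq:path} applied to constant paths. Hence \eqref{eq:lower} still holds, and $\cE_N(\rho)\ge cN^{2-5\alpha}$ for every power of two $N\ge N_0$. As before, \eqref{eq:lower} also shows that no plan of finite action has flow $\rho$. By Proposition \ref{prop:limit}, $\cE_{2^k}(\rho)\to\infty$, including when $\alpha=2/5$. This proves (iii).
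\end{proof}

\end{document}
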